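# ADAM AND WEIGHT DECAY PROVABLY FOLLOW A SQUARE LAW FOR RANK IN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the rank of a weight matrix trained with AdamW depends, in the worst case, on the batch size $B$, the learning rate $\mu$ and the weight decay $\lambda$. For SGD, the effective rank of a fully-connected layer is known to be at most linear in $B/(\mu\lambda)$. We prove that AdamW follows a square law. Up to logarithmic factors, at most $(B/(\mu\lambda\epsilon))^2$ singular values exceed $\epsilon$ times the running spectral norm of the layer. The bound holds for every width, depth, dataset and initialization, and it assumes no convergence. It depends only logarithmically on the size of the gradients and on Adam's stabilizing constant. The exponent 2 is optimal in all four parameters simultaneously. Unlike the bound for SGD, the law does not extend to the Frobenius norm: approximating the weights to relative error $1/2$ can require rank exponential in $B$.

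## 1 INTRODUCTION

Trained weight matrices tend to be dominated by a few singular values, and weight decay strengthens this tendency (Yunis et al., 2024). For SGD there is a simple explanation. The mini-batch gradient of a fully-connected layer has rank at most $B$, and weight decay erases all but roughly the last $1/(\mu\lambda)$ steps. The weights are therefore $\epsilon$-close to rank $O(B\log(1/\epsilon)/(\mu\lambda))$ (Anonymous, n.d.; Galanti et al., 2024).

Large networks, however, are commonly trained with AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019), and Anonymous (n.d.) leaves the extension to Adam open. The explanation fails at its first step, because Adam normalizes each entry separately. For example, the matrix $(i-j+\frac12)_{ij}$ has rank two, while its matrix of signs has full rank. It is thus unclear whether the hyperparameters control the rank polynomially, and if so, with what exponent.

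This paper answers both questions. The contributions are as follows.

- In Thm. 1, we show that Adam's updates have stable rank $\tilde O(B^2)$, measured against their recent spectral norms. In Thm. 2, we deduce the bound $\tilde O((B/(\mu\lambda\epsilon))^2)$ for the weights. Both results are deterministic and hold uniformly in time.
- In Thm. 3, we construct regression tasks on which AdamW attains this bound, up to an arbitrarily small loss in the exponent.
- In Thm. 4, we show that in the Frobenius norm the gap between AdamW and SGD is exponential. Prop. 2 attributes both gaps to the use of a preferred coordinate system.

### 1.1 RELATED WORK

The closest work concerns SGD. Anonymous (n.d.) bounds the distance of a weight matrix from low rank by the size of a regularized mini-batch gradient. Galanti et al. (2024) unroll the iteration and obtain the linear bound above in any matrix norm, assuming that $\|W_{T-1}\|/\|W_T\|\to1$. Other results treat norm minimizers (Timor et al., 2022), deep linear networks (Wang & Jacot, 2023), or products of matrices in attention layers (Kobayashi et al., 2024).

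For AdamW, Xie & Li (2024) characterize full-batch limit points through an $\ell_\infty$ constraint. Zhao et al. (2026) show that sign descent with decoupled weight decay can prevent neural collapse. Yang et al. (2023) obtain the width scaling of the spectral norm of Adam's updates in a large-width limit, where gradients resemble outer products of i.i.d. vectors. We know of no earlier rank bound for AdamW that is polynomial in the batch size and polylogarithmic in the dynamic range of the gradients.

Several of our tools have antecedents elsewhere. Forster (2002) proved that if $G$ has no zero entries, then $\operatorname{sign}(G)$ has stable rank at most $\operatorname{rank}(G)^2$. This covers one dense step of sign descent, and it suggested Thm. 1. It does not apply to Adam, whose numerator can have full rank and whose entries have history-dependent magnitudes. Our proof instead adapts outlier removal (Blum et al., 1998; Dunagan & Vempala, 2004). The lower bounds use quadratic exponents as in Strassen (1987), random shifts of the Walsh–Hadamard matrix as in Alman & Williams (2017), and the fact that rare large gradients bias Adam (Reddi et al., 2018).

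## 2 PROBLEM SETUP

We follow one weight matrix $W_t\in\mathbb R^{d_1\times d_2}$ of a network during training. At step $t\ge1$, let $G_t$ be the gradient of the unregularized mini-batch loss with respect to this matrix. The loss, the choice of batches and the training of the other parameters are arbitrary.

**Optimization.** AdamW starts from $M_0=V_0=0$ and computes, entrywise,

$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)G_t^2,$$

$$\hat M_t=\frac{M_t}{1-\beta_1^t},\qquad \hat V_t=\frac{V_t}{1-\beta_2^t},\qquad D_t=\sqrt{\hat V_t}+\xi,\qquad U_t=\frac{\hat M_t}{D_t},$$

$$W_t=(1-\mu\lambda)W_{t-1}-\mu U_t. \tag{1}$$

We assume $0\le\beta_1\le\beta_2<1$, $\xi>0$ and $0<\mu\lambda<1$. Let $R\ge2$ be any number such that all gradient entries up to the time considered are at most $R\xi$ in absolute value. Since $\xi$ is typically $10^{-8}$, the number $R$ is large. Treating the denominator as a bounded perturbation of SGD would cost a power of $R$, which we must avoid.

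**Notation.** We write

$$\tau=\frac1{\mu\lambda},\quad \rho=1-\mu\lambda,\quad \beta=\beta_2,\quad h=\frac1{1-\beta},\quad L=\lceil h\log(4hR^2)\rceil,\quad \Lambda=2\max(L,\tau).$$

The letters $C,c$ denote positive constants that depend only on $\beta_2$. We set $0^0=1$, and $G_t=U_t=0$ for $t\le0$. The spectral norm is $\|\cdot\|_2$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and the stable rank of $A$ is $\|A\|_F^2/\|A\|_2^2$. A Hadamard matrix of order $d$ is a $d\times d$ sign matrix whose singular values all equal $\sqrt d$.

The iterates need not converge, so we compare singular values with the *running spectral norm* $s_T$, defined by

$$s_T^2=(1-e^{-1/\Lambda})\sum_{k=0}^Te^{-k/\Lambda}\|W_{T-k}\|_2^2 .$$

The weights in this average sum to at most one.

### 2.1 ARCHITECTURES

We only require that the network uses $W$ by multiplying it with at most $N$ vectors per sample. Thus $N=1$ for a fully-connected layer, $N$ is the number of patches for a convolution, and $N$ is the number of tokens for a matrix in a transformer. Backpropagation writes $G_t$ as a sum with one outer product for each multiplication. As in Anonymous (n.d.), this gives

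$$\operatorname{rank}(G_t)\le r:=NB .$$

Activations, normalization layers and residual connections are unrestricted.

## 3 THEORETICAL RESULTS

We first record some entrywise facts. The bias-corrected moments are averages, $\hat M_t=\sum_{s\le t}p_{ts}G_s$ and $\hat V_t=\sum_{s\le t}q_{ts}G_s^2$, where

$$p_{ts}=\frac{\beta_1^{t-s}}{\sum_{k<t}\beta_1^k}\le\beta^{t-s},\qquad q_{ts}=\frac{\beta^{t-s}}{\sum_{k<t}\beta^k}\in\Big[\frac{\beta^{t-s}}h,\beta^{t-s}\Big].$$

Also $p_{tt}\ge1/h$. Put $S_t=\sum_{s\le t}\beta^{t-s}G_s^2$. Jensen's inequality gives

$$\hat M_t^2\le S_t,\qquad S_t/h\le\hat V_t\le S_t,\qquad U_t^2\le h\min(1,S_t/\xi^2). \tag{2}$$

### 3.1 THE SQUARE LAW

The proof tests the updates against rescaled copies of the gradients, which still have rank at most $r$. It rests on two lemmas, proved in Appendix A. The first says that, although momentum can point against the current gradient, the discounted correlation is nonnegative in every entry.

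**Lemma 1.** *Let $g_t=p_{tt}G_t$ and $\gamma\ge\beta^{3/2}$. Then, entrywise,*

$$2\sum_{k=0}^{t-1}\gamma^kU_{t-k}\,g_{t-k}\ \ge\ \sum_{k=0}^{t-1}\gamma^k\frac{g_{t-k}^2}{D_{t-k}}.$$

The second compares entrywise normalization with two operations that do not increase rank: deleting columns and rescaling rows.

**Lemma 2.** *Let $A_1,\dots,A_L\in\mathbb R^{d_1\times d_2}$ have ranks summing to at most $r_0\ge1$. Suppose that $P_{ij}:=\sum_k(A_k)_{ij}^2\le Q$ for all $i,j$, where $Q\ge1$. Call $(J,\alpha)$ admissible if $J\subseteq[d_2]$, and $\alpha_i\ge1$ and $\alpha_i\ge P_{ij}$ for all $i$ and all $j\in J$. Then*

$$\sum_{i,j}\min(1,P_{ij})\ \le\ 4r_0\log(4r_0Q)\max_{(J,\alpha)\text{ admissible}}\ \sum_i\sum_{j\in J}\frac{P_{ij}}{\alpha_i}.$$

**Theorem 1.** *At every step $t$,*

$$\|U_t\|_F^2\ \le\ C\,r^2\log^3(rR)\cdot\frac1L\sum_{k=0}^{t-1}e^{-k/L}\|U_{t-k}\|_2^2 .$$

*Proof.* Dividing the gradients by $\xi$, we may assume $\xi=1$. Let $\omega=e^{-1/L}$ and $u_t=\sum_{k<t}\omega^k\|U_{t-k}\|_2^2$. Since $L\ge h$, we have $\omega\ge\beta$. Let $P=\sum_{k<L}\beta^kG_{t-k}^2$. Every entry of every $S_s$ is at most $hR^2$, and $\beta^LhR^2\le1/4$. Hence

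$$S_t=P+\beta^LS_{t-L}\le P+\tfrac14\min(1,S_{t-L}). \tag{3}$$

Fix a pair $(J,\alpha)$ that is admissible for $P$. For $0\le k<t$ define the test matrix

$$(E_k)_{ij}=\mathbf 1[j\in J]\,\beta^{k/2}(g_{t-k})_{ij}/\sqrt{\alpha_i},$$

which has rank at most $r$. At an entry $(i,j)$ with $j\in J$, equations 2 and 3 and the inequality $\beta^kS_{t-k}\le S_t$ give

$$\beta^{k/2}D_{t-k}\le1+\sqrt{S_t}\le3\sqrt{\alpha_i}.$$

Apply Lem. 1 with $\gamma=\omega\sqrt\beta$, multiply entry $(i,j)$ by $\mathbf 1[j\in J]/\sqrt{\alpha_i}$, and sum over the entries. We obtain

$$\frac13\sum_k\omega^k\|E_k\|_F^2\le2\sum_k\omega^k\langle U_{t-k},E_k\rangle\le2\sqrt r\sum_k\omega^k\|U_{t-k}\|_2\|E_k\|_F .$$

By Cauchy–Schwarz, $\sum_k\omega^k\|E_k\|_F^2\le36\,r\,u_t$. Keeping only $k<L$, where $\omega^k\ge1/e$, and using $p_{ss}\ge1/h$, we get

$$\sum_i\sum_{j\in J}P_{ij}/\alpha_i\le100\,h^2r\,u_t .$$

This holds for every admissible pair. Lem. 2, with $r_0=rL$ and $Q=hR^2$, therefore yields

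$$\sum_{i,j}\min(1,P_{ij})\le a\,u_t,\qquad a:=400\,h^2r^2L\log(4rLhR^2).$$

Let $\Phi_t=\sum_{i,j}\min(1,(S_t)_{ij})$. Equation 3 gives $\Phi_t\le a\,u_t+\Phi_{t-L}/4$. Since $u_{t-L}\le e\,u_t$, iteration gives $\Phi_t\le a\,u_t/(1-e/4)$. Finally, $\|U_t\|_F^2\le h\Phi_t$ by equation 2, and $aL\le Cr^2\log^3(rR)$. □

The proof gives $C=O(h^6)$. Thm. 1 does not use equation 1, so it also holds for Adam without weight decay and under any learning rate schedule. Weight decay transfers the bound from the updates to the weights.

**Theorem 2.** *For every initialization and every $T$,*

$$\|W_T-\rho^TW_0\|_F^2\le C\Big(\frac{NB}{\mu\lambda}\Big)^2\log^3(NBR)\;s_T^2. \tag{4}$$

*Consequently, for $\epsilon\in(0,1)$ and $T\ge\tau\log(8\Lambda/\epsilon^2)$,*

$$\#\{i:\sigma_i(W_T)>\epsilon s_T\}\ \le\ C\Big(\frac{NB}{\mu\lambda\epsilon}\Big)^2\log^3(NBR). \tag{5}$$

*Proof.* We have $W_T-\rho^TW_0=-\mu\sum_{k<T}\rho^kU_{T-k}$. Cauchy–Schwarz and Thm. 1 bound its squared Frobenius norm by

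$$\mu^2\tau\sum_k\rho^k\|U_{T-k}\|_F^2\le Cr^2\log^3(rR)\,\frac\tau L\sum_{l=0}^{T-1}\Big(\sum_{k+j=l}e^{-k/\tau-j/L}\Big)\mu^2\|U_{T-l}\|_2^2 .$$

Split each exponential in the inner sum into two equal factors. One is at most $e^{-l/\Lambda}$, and the others sum to at most $3\min(L,\tau)$. Moreover, $\tau\min(L,\tau)/L=2\tau^2/\Lambda$. Equation 1 gives $\mu\|U_t\|_2\le\|W_t\|_2+\|W_{t-1}\|_2$, so

$$\sum_le^{-l/\Lambda}\mu^2\|U_{T-l}\|_2^2\le C\Lambda s_T^2 .$$

This proves equation 4.

Next, $s_T^2\ge e^{-T/\Lambda}\|W_0\|_2^2/(2\Lambda)$. For the stated $T$ this implies

$$\rho^T\|W_0\|_2\le\sqrt{2\Lambda}\,e^{-T/(2\tau)}s_T\le\epsilon s_T/2 .$$

Thus $\sigma_i(W_T)>\epsilon s_T$ forces $\sigma_i(W_T-\rho^TW_0)>\epsilon s_T/2$, and equation 5 follows from equation 4. □

Under the hypothesis $\|W_{T-1}\|_2/\|W_T\|_2\to1$ used for SGD by Galanti et al. (2024), dominated convergence gives $s_T/\|W_T\|_2\to1$. For large $T$, equation 5 then bounds the number of singular values of $W_T/\|W_T\|_2$ above $\epsilon$. This is the rank measured in the experiments of Anonymous (n.d.).

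Some logarithmic dependence on $R$ is necessary. Take $W_0=0$ and the constant rank-one gradient $G_{ij}=\xi n/(ij)$ for $i,j\in[n]$, so that $R=n$. Every $W_T$ is a multiple of the matrix $U_{ij}=n/(n+ij)$. Counting pairs with $ij\le n$ gives $\|U\|_F^2\ge\frac18n\log n$. Schur's test with weights $j^{-1/2}$ gives $\|U\|_2\le\pi\sqrt n$. The stable rank is therefore at least $\log R/(8\pi^2)$.

### 3.2 OPTIMALITY OF THE EXPONENT

A *regression task* consists of one linear layer $W\in\mathbb R^{d\times d}$, applied at $N$ positions per sample and trained from $W_0=0$ with the square loss. The training set is divided once into batches of size $B$, and each step draws one batch uniformly and independently. For $N=1$ this is a fully-connected layer. For $B=1$ it is a $1\times1$ convolution trained on uniformly drawn samples.

The factor $r^2$ comes from the following matrix. Lem. 3 and Prop. 1 are proved in Appendix A.

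**Lemma 3.** *Let $\nu\ge2$ be a power of two and let $m\ge0$ be an integer. There is a square matrix $A$ of order $\nu^{2m}$ and rank at most $(2\nu)^m$ such that $\operatorname{sign}(A)$ is Hadamard and $1\le|A_{ij}|\le5^{\nu^2m}$.*

The factor $(\tau/\epsilon)^2$ comes from averaging over time. Each update has a few large singular values, but their directions change at random. Meanwhile, a weak component of full rank is common to all updates and accumulates.

**Proposition 1.** *Let $k$ be a sufficiently large multiple of 8, depending only on $\beta_2$, and suppose $k^6\le\tau\le2^k$. Let $A$ be a square matrix of order $n_1$ such that $\operatorname{sign}(A)$ is Hadamard, $|A_{ij}|\ge1$ and $(k+1)\operatorname{rank}(A)\le r$. Then there are a regression task of width $d=n_12^k$ with $R\le2\tau n_1k^4\max|A_{ij}|$, a Hadamard matrix $\mathcal H$, and a number $\theta\ge1/(2k^2)$, such that for every $T$,*

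$$-W_T/\mu=w_T\mathcal H+\Delta_T,\qquad \mathbb E\|\Delta_T\|_F^2\le Ck\tau d^2,\qquad \mathbb E\|\Delta_T\|_2^2\le Ck^42^kd .$$

*The numbers $w_T$ are deterministic, $0\le w_T\le3\theta\tau$, and $w_T\ge\theta\tau/(10h)$ for $T\ge\tau$.*

For $T\ge\tau$, the proposition gives $\mathbb E\|\Delta_T\|_F^2/(w_Td)^2\le Ck^5/\tau\le C/k$. For large $k$, Markov's inequality then gives

$$\|\Delta_T\|_F\le w_Td/10\quad\text{with probability at least }0.95. \tag{6}$$

**Theorem 3.** *For every $\delta\in(0,1)$ there are $\epsilon_0,K_0,C_\delta>0$, depending only on $\delta$ and $\beta_2$, with the following property. Suppose that*

$$\epsilon\le\epsilon_0,\qquad K:=\frac{NB}{\mu\lambda\epsilon}\ge K_0,\qquad \min\Big(NB,\frac1{\mu\lambda}\Big)\ge\log^7K .$$

*Then there is a regression task with $R\le K^{C_\delta}$ such that, for each $T\ge\tau$, with probability at least $0.9$,*

$$\#\{i:\sigma_i(W_T)>\epsilon\max(s_T,\|W_T\|_2)\}\ \ge\ K^{2-\delta}.$$

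*Proof.* Let $k$ be the largest multiple of 8 with $k^52^{k/2}\le\tau/\epsilon$. Then $k\le3\log K$. If $K_0$ is large, then $k$ is large, $k^6\le\tau\le2^k$, and $k+1\le r$.

Fix a power of two $\nu$ with $\nu^2\ge(2\nu)^{2-\delta/2}$. Let $m$ be the largest integer with $(2\nu)^m\le r/(k+1)$, and apply Prop. 1 to the matrix of Lem. 3. Since $n_1\le r^2$ and $m\le\log_2r$, we have $R\le K^{C_\delta}$. By the maximality of $m$ and $k$, for large $K_0$,

$$d\ \ge\ \Big(\frac r{2\nu(k+1)}\Big)^{2-\delta/2}\frac{(\tau/\epsilon)^2}{2^8(k+8)^{10}}\ \ge\ 2K^{2-\delta}.$$

On the event in equation 6, Weyl's inequality gives

$$\sigma_{d/2}(W_T)/\mu\ \ge\ w_T\sqrt d-\sigma_{d/2+1}(\Delta_T)\ \ge\ w_T\sqrt d-\frac{\|\Delta_T\|_F}{\sqrt{d/2}}\ \ge\ c\,\theta\tau\sqrt d .$$

For every $t$ we have $\mathbb E\|W_t\|_2^2\le C\mu^2d(\theta^2\tau^2+k^42^k)$, and so the same bound holds for $\mathbb Es_T^2$. Hence, with probability at least $0.95$,

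$$\max(s_T,\|W_T\|_2)\le C\mu\sqrt d\,(\theta\tau+k^22^{k/2})\le C\mu\,\theta\tau\sqrt d\,\Big(1+\frac1{k\epsilon}\Big).$$

On both events, $\sigma_{d/2}(W_T)/\max(s_T,\|W_T\|_2)\ge c\,\epsilon/(\epsilon+1/k)$. This exceeds $\epsilon$ when $\epsilon_0$ is small and $k$ is large. □

On these tasks the upper bound of Thm. 2 is $O(K^2\log^3K)$. Thus no exponent in equation 5, whether of $NB$, $1/(\mu\lambda)$ or $1/\epsilon$, can be lowered.

### 3.3 THE TAIL OF THE SPECTRUM

The bound for SGD holds in every matrix norm, so it also controls the total energy in the small singular values. For AdamW this fails, even at constant accuracy.

**Theorem 4.** *Let $r=NB$ be sufficiently large, depending only on $\beta_2$, and let $r^6\le\tau\le2^{r-8}$. There is a regression task with $R\le2\tau r^4$ such that, for each $T\ge\tau$, with probability at least $0.95$,*

$$\min_{\operatorname{rank}(Z)\le2^{r-9}}\|W_T-Z\|_F\ \ge\ \tfrac12\|W_T\|_F>0 .$$

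*Proof.* Apply Prop. 1 with $A=(1)$ and with $k$ the largest multiple of 8 below $r$. Then $d=2^k\ge2^{r-8}$. The Frobenius distance from $\mathcal H$ to the matrices of rank at most $d/2$ is $d/\sqrt2$. On the event in equation 6, the minimum is therefore at least $(2^{-1/2}-0.1)\mu w_Td$, while $0.9\mu w_Td\le\|W_T\|_F\le1.1\mu w_Td$. □

For $\tau=r^6$, the required rank is exponential in $r$, although $r$, $1/(\mu\lambda)$ and $R$ are all polynomial in $r$. AdamW therefore guarantees dominant singular values, but it does not guarantee that they carry most of the energy.

Adaptivity alone does not cause these gaps. The unrolling argument of Galanti et al. (2024) extends to update rules that have no preferred coordinates.

**Proposition 2.** *Replace $U_t$ in equation 1 by $\mathcal U_t(G_1,\dots,G_t)$, where $\mathcal U_t(OG_1,\dots,OG_t)=O\,\mathcal U_t(G_1,\dots,G_t)$ for every orthogonal $O$. Suppose that setting all but the last $j$ gradients to zero changes the update by at most $a\beta^j$ in a norm $\|\cdot\|$. Then, for $\ell\le T$, the matrix $W_T$ is within $\rho^\ell\|W_{T-\ell}\|+\mu a\ell\max(\rho,\beta)^\ell$ of a matrix of rank at most $r\ell$.*

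*Proof.* Set $G_1,\dots,G_{T-\ell}$ to zero. The columns of the remaining gradients span a space of dimension at most $r\ell$. Let $O$ fix this space and negate its orthogonal complement. The last $\ell$ modified updates are fixed by $O$, so their columns lie in the space. Substituting them into the last $\ell$ steps of equation 1 causes an error of at most $\mu a\sum_{j=1}^\ell\rho^{\ell-j}\beta^j$. □

For bounded gradients, this covers every Lipschitz, rotation-equivariant function of the momentum. One example is Muon (Jordan et al., 2024) with a positive stabilizer and a fixed number of Newton–Schulz steps.

## 4 CONCLUSIONS

The ratio $B/(\mu\lambda)$ that controls the rank under SGD also controls it under AdamW, with the optimal exponent two in place of one. The decay of the singular values is weaker too: the guaranteed envelope is $i^{-1/2}$ rather than exponential, and the tail can hold most of the energy.

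These are worst-case results. Like the bound for SGD, Thm. 2 is informative only for layers wider than the bound, so it does not account numerically for the ranks observed at practical widths. The lower bounds use constructed data and batches fixed in advance. It remains open whether the full square law is attained by a fully-connected layer whose batches are resampled at every step, and which properties of real data restore a linear law.

## REFERENCES

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

Anonymous. SGD and weight decay provably induce a low-rank bias in neural networks. Manuscript under double-blind review, n.d.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 68(2), 2004.

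J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

T. Galanti, Z. Siegel, A. Gupte, and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, revised version, 2024.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

S. Kobayashi, Y. Akram, and J. von Oswald. Weight decay induces low-rank attention layers. In *NeurIPS*, 2024.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.

N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760, 2022.

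J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038, 2023.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In *ICML*, 2024.

G. Yang, J. Simon, and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

D. Yunis et al. Approaching deep learning through the spectral dynamics of weights. arXiv:2408.11804, 2024.

J. Zhao, T. S. Cheng, W. Masarczyk, and A. Lucchi. Optimizer choice matters for the emergence of neural collapse. arXiv:2602.16642, 2026.

## A PROOFS

**Proof of Lemma 1.** Put $b_t=1-p_{tt}$ and $c_t=1-q_{tt}$. Since $\beta_1\le\beta$, we have $0\le b_t\le c_t\le\beta$. With $\hat M_0=\hat V_0=0$ and $D_0=\xi$,

$$\hat M_t=b_t\hat M_{t-1}+g_t,\qquad \hat V_t\ge c_t\hat V_{t-1}.$$

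Thus $D_t\ge\sqrt{c_t}D_{t-1}$, and so $b_t^2/D_t\le\beta^{3/2}/D_{t-1}$. Expanding $(\hat M_t-g_t)^2=b_t^2\hat M_{t-1}^2$ and dividing by $D_t$ gives

$$2U_tg_t\ \ge\ \frac{g_t^2}{D_t}+\frac{\hat M_t^2}{D_t}-\gamma\frac{\hat M_{t-1}^2}{D_{t-1}} .$$

Multiply this inequality at time $t-k$ by $\gamma^k$ and sum over $k$. The last two terms telescope to $\hat M_t^2/D_t\ge0$. □

**Proof of Lemma 2.** Let $F$ be the left-hand side and let $X$ be the maximum. We may assume that $P\ne0$, so that $X>0$, and that the ranks sum to exactly $r_0$.

Write $A_k=O_kC_k$, where $O_k$ has $\operatorname{rank}(A_k)$ orthonormal columns. Let $a_i\in\mathbb R^{r_0}$ be the concatenation of the $i$th rows of the matrices $O_k$. Let $B_j$ be block diagonal with blocks $c_{kj}c_{kj}^\top$, where $c_{kj}$ is the $j$th column of $C_k$. Then

$$P_{ij}=a_i^\top B_ja_i,\qquad \sum_i\|a_i\|^2=r_0,\qquad \operatorname{tr}B_j=\sum_iP_{ij}.$$

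For $J\subseteq[d_2]$ define $\Sigma_J=(X/r_0)I+\sum_{j\in J}B_j$. Starting from $J=[d_2]$, we delete columns one at a time until none remain. At each step we delete a column $j^*$ that maximizes $\operatorname{tr}(\Sigma_J^{-1}B_j)$ over $J$, and we call this maximum $\varphi$.

*The cost of one deletion.* For $j\in J$, the matrix $\Sigma_J^{-1/2}B_j\Sigma_J^{-1/2}$ is positive semidefinite with trace at most $\varphi$. Hence $B_j\preceq\varphi\Sigma_J$. With $m_i=a_i^\top\Sigma_Ja_i$, this gives $P_{ij}\le\varphi m_i$ for all $j\in J$. The choice $\alpha_i=\max(1,\varphi m_i)$ is therefore admissible, and

$$\sum_i\min(1,P_{ij^*})\le\varphi\sum_i\frac{m_i}{\alpha_i}\le\varphi\Big(\frac X{r_0}\sum_i\|a_i\|^2+\sum_i\sum_{j\in J}\frac{P_{ij}}{\alpha_i}\Big)\le2\varphi X .$$

*The total cost.* By concavity of $\log\det$, each deletion lowers $\log\det\Sigma_J$ by at least $\varphi$. The AM–GM inequality and the bound $\sum_{i,j}P_{ij}\le QF$ give

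$$\sum_{\text{steps}}\varphi\le\log\det\Big(\frac{r_0}X\Sigma_{[d_2]}\Big)\le r_0\log(1+QF/X).$$

Every column is deleted once, so $y=F/X$ satisfies $y\le2r_0\log(1+Qy)$. Since $1+Qy\le4r_0Q\,(1+y/(4r_0))$, we obtain $y\le2r_0\log(4r_0Q)+y/2$, which is the claim. □

**Proof of Lemma 3.** Let $H_\nu$ be a Hadamard matrix of order $\nu$, with indices read modulo $\nu$. For $s,t,x,y\in\{0,\dots,\nu-1\}$ define

$$A_0\big((s,x),(t,y)\big)=\sum_{b=0}^{2\nu-2}\Big[2^{-(b-2s)^2}H_\nu(x,b-s)\Big]\Big[2^{-(b-2t)^2}H_\nu(b-t,y)\Big].$$

This matrix has rank less than $2\nu$. The $b$th term has absolute value $4^{-(s-t)^2}4^{-(b-s-t)^2}$. Relative to the term $b=s+t$, all other terms together have size at most $2\sum_{j\ge1}4^{-j^2}\le2/3$.

The sign of the entry is thus $H_\nu(x,t)H_\nu(s,y)$. Up to a permutation of the rows, this is $H_\nu\otimes H_\nu$. The absolute value of the entry lies between $4^{-(\nu-1)^2}/3$ and $5/3$. Take $A$ to be the $m$th Kronecker power of $4^{\nu^2}A_0$. □

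**Proof of Proposition 1.** For a scalar sequence $z=(z_1,\dots,z_t)$ define

$$\|z\|_t=\Big(\sum_sq_{ts}z_s^2\Big)^{1/2},\qquad \Psi_t(z)=\frac{\sum_sp_{ts}z_s}{\|z\|_t}\quad\text{when }\|z\|_t>0.$$

This is Adam's update with $\xi=0$. It is odd and invariant under positive scaling. By equation 2, its numerator is a linear functional bounded by $\sqrt h\,\|z\|_t$. Therefore

$$|\Psi_t(z)|\le\sqrt h,\qquad |\Psi_t(z)-\Psi_t(z')|\le2\sqrt h\,\frac{\|z-z'\|_t}{\|z\|_t}. \tag{7}$$

Restoring $\xi$ changes the update by at most $\sqrt h\,\xi/\|z\|_t$.

**Random gradients.** Let $n=2^k$ and $H(x,y)=(-1)^{\langle x,y\rangle}$ for $x,y\in\{0,1\}^k$, where the inner product is taken over the integers. Independently draw uniform $u,v\in\{0,1\}^k$, a uniform sign $\varsigma$, and a bit $\eta$ with $\mathbb P(\eta=1)=1/k$. Define

$$f(x,y)=\begin{cases}\varsigma,&\eta=0,\\ 1+\varsigma k^3(\langle x,y\rangle-k/4),&\eta=1,\end{cases}$$

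$$Z(x,y)=H(x\oplus u,y\oplus v)\,f(x\oplus u,y\oplus v),\qquad \Gamma(x,y)=H(x,y)Z(x,y).$$

The factor $H(x,y)H(x\oplus u,y\oplus v)=(-1)^{\langle x,v\rangle+\langle u,y\rangle+\langle u,v\rangle}$ is a row sign times a column sign. Hence $\operatorname{rank}(\Gamma)=\operatorname{rank}(f)\le k+1$. Also $1\le|\Gamma(x,y)|\le k^4$.

Let $(Z_t,\Gamma_t)$ be independent copies of this pair. Let $Y_t$ be obtained by applying $\Psi_t$ entrywise to $\Gamma_1,\dots,\Gamma_t$. By oddness,

$$Y_t(x,y)=H(x,y)\,\Psi_t\big(Z_1(x,y),\dots,Z_t(x,y)\big). \tag{8}$$

The joint law of the arrays $Z_t$ is invariant under shifts $(x,y)\mapsto(x\oplus x_0,y\oplus y_0)$. In particular, $\mathbb EY_t=\gamma_tH$ for a scalar $\gamma_t$.

**The mean.** Fix $(x,y)$ and drop it from the notation. The integer $j=\langle x\oplus u,y\oplus v\rangle$ is binomial with parameters $k$ and $1/4$. Its mode $k/4$ is even. So $Z=1$ on the event $\{\eta=1,\ j=k/4\}$, whose probability $\theta$ is at least $1/(k(k+1))$.

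On the event $\{\eta=1,\ j\ne k/4\}$ put $Z^\circ=(-1)^j\varsigma k^3(j-k/4)$, and elsewhere put $Z^\circ=Z$. Then $|Z-Z^\circ|\le k^{-3}|Z^\circ|$. By equation 7, replacing every $Z_s$ by $Z_s^\circ$ changes $\Psi_t$ by at most $2\sqrt h\,k^{-3}$.

The law of $Z^\circ$ is a symmetric measure plus an atom of mass $\theta$ at $1$. Given $|Z^\circ|$, its mean is therefore zero if $|Z^\circ|\ne1$, and it lies in $[\theta,2\theta]$ if $|Z^\circ|=1$.

Condition on $|Z_1^\circ|,\dots,|Z_t^\circ|$. This fixes the denominator of $\Psi_t$, which is at least one. The conditional mean of $\Psi_t(Z_1^\circ,\dots,Z_t^\circ)$ thus always lies in $[0,2\theta]$. With probability at least $1/2$, the last $\min(t,k/2)$ magnitudes all equal one. In that case the squared denominator is at most $1+h\beta^{k/2}k^8\le4$, and the conditional mean is at least $p_{tt}\theta/2\ge\theta/(2h)$. Since $k^{-3}=o(\theta)$, for large $k$ we conclude that

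$$\theta/(5h)\le\gamma_t\le3\theta\qquad\text{for all }t .$$

Set $w_T=\sum_{t=1}^T\rho^{T-t}\gamma_t$. The claimed bounds on $w_T$ follow from $\sum_{t=1}^T\rho^{T-t}=\tau(1-\rho^T)$.

**The fluctuations.** Let $F_T=\sum_{t=1}^T\rho^{T-t}(Y_t-\mathbb EY_t)$. Define $Y_t'$ like $Y_t$, with $\Gamma_s$ replaced by zero for $s\le t-\ell$. By equation 7, corresponding entries differ by at most $2h\beta^{\ell/2}k^4$. Choose a positive integer $\ell\le Ck$ that makes this at most $2^{-k}\le1/\tau$. With $X_t=Y_t'-\mathbb EY_t'$, we then have

$$\Big\|F_T-\sum_t\rho^{T-t}X_t\Big\|_F\le2n,\qquad \|X_t\|_2\le b:=2\sqrt h\,n .$$

As in equation 8, $X_t(x,y)=H(x,y)\Theta_t(x,y)$, where $\Theta_t$ is a centered array with a shift-invariant law and variance at most $h$. Thus $\mathbb E[\Theta_t(x,y)\Theta_t(x',y)]$ does not depend on $y$. Since the rows of $H$ are orthogonal, $\mathbb EX_tX_t^\top$ is diagonal and is at most $hnI$. The same holds for $\mathbb EX_t^\top X_t$.

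Within one residue class of $t$ modulo $\ell$, the matrices $X_t$ are independent. We use the matrix Bernstein inequality (Tropp, 2012, Thm. 1.6). For independent centered $n\times n$ matrices $B_t$ with $\|B_t\|_2\le b$, it states that

$$\mathbb P\Big(\Big\|\sum_tB_t\Big\|_2\ge z\Big)\le2n\exp\Big(-\frac{z^2/2}{v+bz/3}\Big),$$

where $v$ is the larger of $\|\sum_t\mathbb EB_tB_t^\top\|_2$ and $\|\sum_t\mathbb EB_t^\top B_t\|_2$. Take $B_t=\rho^{T-t}X_t$ in one class. Then $v\le hn\tau\le b^2$, and integrating the tail gives $\mathbb E\|\sum_tB_t\|_2^2\le Ck^2n^2$. Independence also gives $\mathbb E\|\sum_tB_t\|_F^2\le hn^2\sum_t\rho^{2(T-t)}$, with the sums taken over that class. Combining the $\ell$ classes by Cauchy–Schwarz yields

$$\mathbb E\|F_T\|_2^2\le Ck^4n^2,\qquad \mathbb E\|F_T\|_F^2\le Ck\tau n^2. \tag{9}$$

**The training set.** The matrix $\Gamma$ is determined by one of $2kn^2$ equally likely outcomes. We create one batch for each outcome. Write $A\otimes\Gamma=\sum_{l=1}^re_lf_l^\top$ and let $\kappa=\tau n_1$. The batch consists of the $r=NB$ input and target vectors

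$$x_l=\zeta f_l,\qquad y_l=-\frac{r\xi\kappa}\zeta\,e_l,$$

grouped into $B$ samples with $N$ positions each. The gradient of its loss $\frac1{2r}\sum_l\|Wx_l-y_l\|^2$ is

$$\xi\kappa\,A\otimes\Gamma+\frac{\zeta^2}r\,W\sum_lf_lf_l^\top .$$

By equations 1 and 2, the entries of $W_t$ never exceed $\mu\tau\sqrt h$ in absolute value. We can therefore fix $\zeta>0$ so small that the entries of the second term are at most $\xi$ in absolute value, for all batches and at all times. This gives the stated bound on $R$.

The entries of the first term are at least $\xi\kappa$ in absolute value. Equation 7 and the sentence after it show that every entry of $U_t-\operatorname{sign}(A)\otimes Y_t$ is at most $C/\kappa$ in absolute value. Summing equation 1 over time, we obtain

$$-W_T/\mu=w_T\operatorname{sign}(A)\otimes H+\operatorname{sign}(A)\otimes F_T+\Xi_T,\qquad \|\Xi_T\|_F\le C\tau d/\kappa=Cn .$$

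Take $\mathcal H=\operatorname{sign}(A)\otimes H$ and $\Delta_T=\operatorname{sign}(A)\otimes F_T+\Xi_T$. Since $\|\operatorname{sign}(A)\|_F=n_1$ and $\|\operatorname{sign}(A)\|_2=\sqrt{n_1}$, equation 9 gives both bounds on $\Delta_T$. □
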